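# Joint Independent Subspace Analysis of Nonlinear Mixtures With Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint independent subspace analysis (JISA) separates several mixtures at once through the dependence between their corresponding sources. We let each dataset be produced by its own unknown, invertible, time-invariant system, which may be nonlinear, discontinuous, noncausal and of infinite memory. We make two assumptions on each source: the maximal correlation between any one dataset and the others is less than one, and its value in any dataset is determined by the conditional law that it induces on the others. Under these assumptions we prove three results. First, ergodic irreducible sources are separated by independence alone. Second, i.i.d. sources whose samples cannot be split further are recovered up to order, memoryless bijections and one delay per source if and only if none of them is Gaussian up to such bijections. Third, for such sources with finite alphabets and outputs over a fixed finite alphabet, an entropy contrast controls the symbol error probability uniformly over all systems, whatever their memory. For two datasets and finite alphabets, both assumptions are also necessary for the second result.

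**Index Terms**—Joint independent subspace analysis, independent vector analysis, nonlinear mixtures, blind deconvolution, identifiability, maximal correlation, contrast function

## I. INTRODUCTION

This paper asks how much of the mixing model can be given up when several dependent datasets are analysed together. Our starting point is the JISA model of Lahat and Jutten [1], which combines independent vector analysis (IVA) [2] with multidimensional components [3]. In [1], the links between datasets resolve Gaussian mixtures that cannot be resolved one at a time, and they force a single ordering of the components on all datasets. The mixing there is linear and instantaneous. Uniqueness in that setting is by now well understood [4]–[6].

Without linearity, independence alone does not identify the sources of a single mixture [7]. Identifiability can be restored by temporal or spatial dependence [8], [9], or by additional datasets [10], [11]. The closest result to ours is that of Gresele et al. [10], who identify scalar components from two smooth invertible mixtures under a rank condition on derivatives of the log-density. In these works the mixing acts on one sample at a time. Nonlinear mixing with memory has been treated for particular structures, such as Wiener systems [12] and autoregressions driven by non-stationary innovations [13].

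General mixing with memory meets a basic obstacle. By Ornstein's theorem [14], any two independent and identically distributed (i.i.d.) finite-valued processes of equal entropy are related by an invertible time-invariant system. One such mixture therefore reveals nothing about its sources except their total entropy. Temporal dependence does not help, since every ergodic process of positive entropy can be recoded into independent parts [15]. Nor do arguments based on densities carry over to several datasets: the joint law of dependent i.i.d. sequences is singular with respect to the product of its marginals.

We show that a second dataset nevertheless removes the obstacle. Under two conditions on the dependence between datasets, stated in Sec. II, we prove the following for arbitrary invertible time-invariant mixing.

1. Ergodic irreducible sources are separated by independence alone (Theorem 1).
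2. I.i.d. sources whose samples cannot be split further are also deconvolved, unless one of them is Gaussian up to bijections (Theorem 2). Both the ordering and the delays are common to all datasets.
3. For such sources, with finite source and output alphabets, every near-minimizer of an entropy contrast is close to an exact solution, uniformly in the memory (Theorem 3).

To our knowledge, these are the first identifiability results for stationary sources that impose no structure on the mixing beyond invertibility and time invariance.

Several ideas in the proofs come from elsewhere. The tensorization of maximal correlation is due to Witsenhausen [16]. Showing that leading eigenfunctions on a product space are sums, and that finite-valued sums involve few coordinates, is familiar from Boolean analysis [17] and from reductions between correlations [18]. Additive and multiplicative variables are standard tools in the theory of noises [19]. Lemma A.2 is a Darmois–Skitovich argument, arranged like the proof that the centre of a cubic form is commutative [20].

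We use the following notation. All variables take values in standard Borel spaces, and all statements hold modulo null sets. The $\sigma$-field generated by $u$ is $\sigma(u)$, and $L^2(u)$ is the space of complex square-integrable functions of $u$, with norm $\|\cdot\|$. Entropy, entropy rate and mutual information are $H$, $h$ and $I$, in nats. A process written without a time argument stands for its whole trajectory, and $u(A)=(u(t))_{t\in A}$. The imaginary unit is $\mathrm i$.

Sec. II defines the model, and Sec. III proves the uniqueness theorems. Sec. IV introduces the contrast and analyses its error. Sec. V examines the assumptions, and Sec. VI discusses the results. The longer proofs are in the appendices.

## II. JISA WITH MEMORY: MODEL AND PROBLEM FORMULATION

Let $K\ge2$. The sources $s_i=(s_i^{[1]},\dots,s_i^{[K]})$, $1\le i\le N$, are mutually independent stationary processes. The samples $s_i^{[k]}(t)$ may be vectors of any dimension, or symbols. With $s^{[k]}=(s_1^{[k]},\dots,s_N^{[k]})$, the $k$th dataset is

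$$x^{[k]}(t)=f^{[k]}\big((s^{[k]}(t+\tau))_{\tau\in\mathbb Z}\big),\qquad t\in\mathbb Z, \tag{1}$$

where $f^{[k]}$ is measurable. We call a map of this form a *system*. It is *invertible* if its input trajectory is a measurable function of its output trajectory. The $K$ mixing systems are unknown and invertible.

A *separator* applies one system to each $x^{[k]}$ and returns $y^{[k]}=(y_1^{[k]},\dots,y_{N'}^{[k]})$. Its $j$th output is $y_j=(y_j^{[1]},\dots,y_j^{[K]})$. The problem is to determine all invertible separators with independent outputs.

Consider $K$-tuples $a=(a^{[1]},\dots,a^{[K]})$, whose entries may be single samples or whole trajectories.

- We write $a\preceq b$ if each $a^{[k]}$ is a function of $b^{[k]}$, and $a\sim b$ if also $b\preceq a$. Thus $\sim$ means equality up to a bijection in each dataset.
- The $k$th entry of $a\wedge b$ is a generator of $\sigma(a^{[k]})\cap\sigma(b^{[k]})$.
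- We write $x\sim\prod_\alpha u_\alpha$ if the countably many $u_\alpha$ are mutually independent and $\sigma(x^{[k]})=\sigma((u_\alpha^{[k]})_\alpha)$ for all $k$. A relation $x\sim a\times b$ is a *splitting*, and its halves are *factors* of $x$.
- A non-constant $K$-tuple is *prime* if every splitting has a constant half.
- A factor of a stationary process is *stationary* if its $K$ $\sigma$-fields are shift invariant. A non-constant source is *irreducible* if every splitting into stationary factors has a constant half.
- We call $a$ *Gaussian* if $a\sim g$, where the entries of $g$ are finite or infinite lists of real variables that are all jointly Gaussian.

Primality and irreducibility play the role of the irreducibility requirement in [1].

For $J\subset\{1,\dots,K\}$, let $E_J$ be conditional expectation given $x^{[J]}=(x^{[k]})_{k\in J}$. We write $k$ for $\{k\}$ and $-k$ for its complement. Our assumptions on a $K$-tuple $x$ are as follows.

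**(A1)** There is $\rho<1$ such that, for each $k$, the correlation between any real square-integrable functions of $x^{[k]}$ and of $x^{[-k]}$ is at most $\rho$.

**(A2)** For each $k$, the variables $E_kF$, with $F$ a bounded function of $x^{[-k]}$, generate $\sigma(x^{[k]})$.

Assumption (A1) says that no feature of one dataset can be predicted almost perfectly from the others. For finite alphabets, it says that $x^{[k]}$ and $x^{[-k]}$ have no non-constant function in common. Assumption (A2) says that distinct values of $x^{[k]}$ induce distinct conditional laws of $x^{[-k]}$. Both depend only on the $\sigma$-fields, so invertible mixing preserves them.

Let $x\sim a\times b$, and let $P_a$ be conditional expectation given $a$. If $F$ is a function of $a$ and $F'$ a function of $b$, independence gives

$$E_J(FF')=E[F\mid a^{[J]}]\;E[F'\mid b^{[J]}]. \tag{2}$$

Hence $P_aE_J=E_JP_a=E[\,\cdot\mid a^{[J]}]$.

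The operator $T=E_kE_{-k}$ on $L^2(x^{[k]})$ is positive semidefinite and fixes the constants. Assumption (A1) bounds its norm on centred variables by $\rho^2$. By (2), $T$ is the tensor product of the corresponding operators of the factors. Consequently, a countable product satisfies (A1) if its factors do so with a common $\rho$ [16]. By (2) again, it satisfies (A2) if its factors do. For i.i.d. sources, it thus suffices to check both assumptions on one sample of each source.

## III. COMPONENT SEPARATION USING INDEPENDENCE

### A. Structure of the Splittings

The following proposition describes all the splittings of a $K$-tuple at once. They act linearly on a Gaussian part, and they refine one another on the rest. No density, moment or dimension assumption is made. The proof is in Appendix A.

**Proposition 1.** *Let $x$ satisfy (A1) and (A2). There exist a $K$-tuple $z\preceq x$ and a closed real space $G\subset L^2(x)$ of centred, jointly Gaussian variables, invariant under every $E_J$ and $P_a$, with the following properties.*

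*(a) Every factor $a$ of $x$ satisfies $a\sim g_a\times(a\wedge z)$, where $g_a^{[k]}$ is an orthonormal basis of $E_kP_aG$.*

*(b) If $u\preceq z$ is a factor of $x$ and $x\sim a\times b$, then $u\sim(u\wedge a)\times(u\wedge b)$.*

*(c) If $x$ is a stationary process, then $G$ and each $\sigma(z^{[k]})$ are shift invariant.*

We pass from two factors to many with an elementary lemma. Here $v_{\ne\beta}$ collects all the $v_{\beta'}$ with $\beta'\ne\beta$.

**Lemma 1.** *Let $x\sim\prod_\alpha u_\alpha$ and $x\sim\prod_\beta v_\beta$, with no $u_\alpha$ constant. Suppose that, for all $\alpha$ and $\beta$, either $u_\alpha\preceq v_\beta$ or $u_\alpha\preceq v_{\ne\beta}$. Then there is a unique map $\pi$ such that $v_\beta\sim\prod_{\pi(\alpha)=\beta}u_\alpha$ for all $\beta$.*

*Proof.* A variable that is a function of $v_{\ne\beta}$ for every $\beta$ is constant, by independence and Kolmogorov's zero-one law. Hence $u_\alpha\preceq v_{\pi(\alpha)}$ for some $\pi(\alpha)$, which is unique by independence. Finite products $\prod_\alpha\phi_\alpha(u_\alpha^{[k]})$ span a dense subspace of $L^2(x^{[k]})$. The projector $P_{v_\beta}$ maps this space onto $L^2(v_\beta^{[k]})$, and it replaces each term with $\pi(\alpha)\ne\beta$ by its mean. So $v_\beta^{[k]}$ is a function of the remaining $u_\alpha^{[k]}$. ∎

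### B. Separation of Stationary Sources

**Theorem 1.** *In model (1), let each process $s_i$ be ergodic and irreducible and satisfy (A1) and (A2). If an invertible separator has mutually independent outputs $y_1,\dots,y_{N'}$, then there is a map $\pi:\{1,\dots,N\}\to\{1,\dots,N'\}$ such that*

$$y_j\sim\prod_{\pi(i)=j}s_i\qquad\text{for all }j. \tag{3}$$

*In particular, if $N'=N$ and no output is constant, then $\pi$ is a permutation.*

*Proof.* The process $x$ satisfies (A1) and (A2). Proposition 1 gives a stationary splitting $s_i\sim g_{s_i}\times(s_i\wedge z)$, one half of which must be constant.

Suppose that $s_i\sim g_{s_i}$. Let $G'\ne\{0\}$ be the closed span of the spaces $E_kP_{s_i}G$, $1\le k\le K$. The shift acts on $G'$ as an orthogonal operator $U$ that commutes with each $E_k$. There are two cases.

- The spectrum of $U+U^{-1}$ has more than one point. Then it has a spectral projector $\Pi\ne0,\mathrm{Id}$, which commutes with $U$ and each $E_k$. Orthogonal Gaussian spaces are independent, so the spaces $\Pi E_kG'$ and $(\mathrm{Id}-\Pi)E_kG'$ split $s_i$ into two non-constant stationary factors. This contradicts irreducibility.
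- $U+U^{-1}$ is scalar. Then, for non-zero $c\in G'$, the span of $c$ and $Uc$ is $U$-invariant. The sum of the squares of an orthonormal basis of this span is shift invariant and non-constant. This contradicts ergodicity.

Hence $s_i\preceq z$. Proposition 1(b) now gives the stationary splitting $s_i\sim(s_i\wedge y_j)\times(s_i\wedge y_{\ne j})$. One half is constant, so Lemma 1 applies. ∎

### C. Deconvolution of I.I.D. Sources

Equation (3) leaves an arbitrary invertible system acting on each source. For i.i.d. sources, we remove it by treating each sample as a factor.

**Corollary 1.** *Let $x$ satisfy (A1) and (A2), and let $x\sim\prod_\alpha u_\alpha$ with every $u_\alpha$ prime and not Gaussian. Then the conclusion of Lemma 1 holds for every decomposition $x\sim\prod_\beta v_\beta$.*

*Proof.* Proposition 1(a) gives $u_\alpha\preceq z$. Part (b) and primality give the hypothesis of Lemma 1. ∎

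We call model (1) *identifiable* if every invertible separator whose output samples $y_j(t)$ are mutually independent over all $(j,t)$ satisfies

$$y_j^{[k]}(t)=\phi_j^{[k]}\big((s_i^{[k]}(t-\tau_i))_{\pi(i)=j}\big)\qquad\text{for all }j,k, \tag{4}$$

for some map $\pi$, integers $\tau_i$ and one-to-one maps $\phi_j^{[k]}$. As before, $\pi$ is a permutation when there are $N$ non-constant outputs.

**Theorem 2.** *In model (1), let the sources be i.i.d. in time, and let each $s_i(0)$ be prime and satisfy (A1) and (A2). The model is identifiable if and only if no $s_i(0)$ is Gaussian.*

*Proof.* If none is Gaussian, apply Corollary 1 to the decompositions of $x$ into the $s_i(t)$ and into the $y_j(t)$. It assigns $s_i(0)$ to some sample $y_{\pi(i)}(\tau_i)$. By time invariance, it assigns $s_i(t)$ to $y_{\pi(i)}(t+\tau_i)$. This is (4).

Conversely, let $s_i(0)$ be Gaussian. Invert the mixing and write $s_i(t)$ in centred Gaussian coordinates. Pass every coordinate, in every dataset, through the same real first-order all-pass filter with infinitely many non-zero taps. This operation is invertible and preserves the joint law. Its output at time $0$ is correlated with several samples of $s_i$, which (4) forbids. ∎

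Corollary 1 also shows that an i.i.d. source with prime non-Gaussian samples satisfying (A1) and (A2) is irreducible. Indeed, each of its splittings partitions the time axis, and no proper partition into two sets is shift invariant. Theorem 1 therefore applies to such sources, and to their images under invertible systems in each dataset.

## IV. ERROR ANALYSIS

### A. Contrast Function and Figure of Merit

In practice, one can only make the dependence *per sample* small. The output trajectories may then still share an infinite amount of information, so Theorem 2 says nothing directly about approximate solutions. We now treat these for finite alphabets.

For any separator with finite-valued outputs, invertible or not, define

$$C(y)=\Big[\sum_{j=1}^{N'}H(y_j(0))-h(y)\Big]+\sum_{k=1}^K\Big[h(s^{[k]})-h(y^{[k]})\Big]. \tag{5}$$

Every bracket is non-negative. The first is the Kullback–Leibler divergence rate between the outputs and the nearest model with independent i.i.d. components. It is the analogue of the contrast in [1, Eq. (12)], in the spirit of minimum entropy deconvolution [21]. The other brackets measure the information discarded by the separator. Up to an additive constant, $C$ depends only on the law of the outputs.

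Our figure of merit, $\mathrm{err}(y)$, is the infimum over $\pi$, the delays and the one-to-one maps of the probability that (4) fails at $t=0$.

**Theorem 3.** *Let the sources be i.i.d. with finite alphabets, and let each $s_i(0)$ be prime and satisfy (A1) and (A2). Fix $N'$ and a finite output alphabet. For every $\delta>0$ there is $\varepsilon>0$ such that, for all mixing systems and all separators,*

$$C(y)\le\varepsilon\quad\Longrightarrow\quad\mathrm{err}(y)\le\delta .$$

*The number $\varepsilon$ depends only on $\delta$, $N'$, the output alphabet and the law of $s(0)$.*

If $N'=N$ and the output alphabet is large enough, then separators with finite memory reach arbitrarily small values of $C$. Indeed, the inverse of (1) can be approximated in probability by functions of finite windows, and (5) is continuous under such approximation by Fano's inequality.

### B. A Limit Model

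Suppose that Theorem 3 fails. Composing mixing systems with separators, we obtain outputs $y_n$, all defined from the same $s$, with $C(y_n)\to0$ and $\mathrm{err}(y_n)>\delta$. The relevant delays may diverge with $n$, so we enlarge the time axis before taking a limit.

Fix a non-principal ultrafilter on $\mathbb N$, and take all limits in $n$ along it. Let $\Gamma$ be the additive group of integer sequences $\gamma=(\gamma_n)$, two sequences being identified if they agree on a set in the ultrafilter. Define a random field $(S(\gamma),Y(\gamma))_{\gamma\in\Gamma}$ whose finite-dimensional laws are the limits of those of $(s(\gamma_n),y_n(\gamma_n))$. These limits exist because the alphabets are finite. The field is stationary under $\Gamma$, and the $S_i(\gamma)$ are independent copies of the $s_i(0)$.

For a finite set $A$ of times, Property B.1 and (5) give

$$H(y_n(A))\ge|A|\,h(y_n)\ge|A|\Big[\sum_jH(y_{n,j}(0))-C(y_n)\Big].$$

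In the limit, the joint entropy equals the sum of the marginal entropies. So the $Y_j(\gamma)$ are mutually independent over all $(j,\gamma)$.

It is not automatic that $S$ and $Y$ remain related. If each output sample depended weakly on more and more source samples, the two fields could be independent. Appendix C excludes this.

**Proposition 2.** *For every $k$, the fields $S^{[k]}$ and $Y^{[k]}$ generate the same $\sigma$-field.*

### C. Proof of Theorem 3

A measurable function of a field involves only countably many coordinates. By Proposition 2, there is a countable subgroup $\Gamma_0$ such that, for all $k$, $S^{[k]}(0)$ is a function of $Y^{[k]}(\Gamma_0)$ and $Y^{[k]}(0)$ is a function of $S^{[k]}(\Gamma_0)$. Stationarity gives $S(\Gamma_0)\sim Y(\Gamma_0)$.

The factors $S_i(\gamma)$ are prime and finite-valued, hence not Gaussian. Corollary 1 and stationarity yield $\pi$ and $\tau_i\in\Gamma_0$ such that

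$$Y_j(0)\sim\prod_{\pi(i)=j}S_i(-\tau_i)\qquad\text{for all }j.$$

This relation involves finitely many coordinates. By the definition of the field, $y_n$ satisfies (4) at $t=0$, with delays $\tau_{i,n}$, with probability tending to one. This contradicts $\mathrm{err}(y_n)>\delta$. ∎

## V. WELL-POSEDNESS OF THE MODEL

*1) Necessity of the Assumptions:* For finite alphabets, our conditions are exact in two main cases.

**Proposition 3.** *Let the sources be i.i.d. with finite alphabets and prime samples. Suppose that $K=2$, or that the support of each $s_i(0)$ is a Cartesian product of $K$ sets. Then the model is identifiable if and only if each $s_i(0)$ satisfies (A1) and (A2).*

*Proof.* Sufficiency is Theorem 2. For necessity we use a marker construction [22].

If (A2) fails, two values of some $s_i^{[k]}(0)$ induce the same law on $s_i^{[-k]}(0)$. Label them $0$ and $1$, and leave the other values unlabelled. If (A1) fails, the support is not a product, so $K=2$. Then $s_i^{[1]}(0)$ and $s_i^{[2]}(0)$ share a non-constant binary function, which we take as the label.

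Whenever seven consecutive labels read $0001011$ or $0001101$, exchange the fifth and sixth samples. Do so in $s_i^{[k]}$ alone in the first case, and in both datasets in the second. Occurrences of these words cannot overlap, and the exchange turns each word into the other. We thus obtain systems that are their own inverses.

Each exchange matches configurations of $s_i$ of equal probability, and a finite window is affected by finitely many exchanges. Hence the joint law is preserved. The systems change some samples, but they leave unchanged all stretches without the pattern $000$. They are therefore not of the form (4). ∎

*2) Continuous Sources:* For scalar components, the hypotheses of Theorem 2 can be read from the density.

**Proposition 4.** *Let $u^{[1]},\dots,u^{[K]}$ be real variables with a continuous positive density on a product of compact intervals. Suppose that they do not fall into two independent groups and that, for each $k$, distinct values of $u^{[k]}$ give distinct conditional laws of $u^{[-k]}$. Then $u$ satisfies (A1) and (A2), is prime, and is not Gaussian.*

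*Proof.* For some $\epsilon>0$, the joint law dominates $\epsilon$ times the product of the laws of $u^{[k]}$ and $u^{[-k]}$. This gives (A1) with $\rho=1-\epsilon$. Assumption (A2) holds by hypothesis.

Regard the conditional density of $u^{[-k]}$ given $u^{[k]}$, relative to its marginal law, as a random element $p$ of $L^1$. Its support is an arc. If $u\sim a\times b$, then $p=p_a\otimes p_b$ with independent $p_a$ and $p_b$. The map $(p_a,p_b)\mapsto p$ is a closed embedding, with inverse given by marginalization. So the arc is homeomorphic to the product of two supports. A product of two connected sets, each with more than one point, has no cut point. Hence $p_a$ or $p_b$ is constant, and $u^{[k]}$ belongs wholly to one half. All $K$ variables must belong to the same half, so $u$ is prime.

Finally, the density of $u$ relative to the product of its marginals is bounded. The same then holds for any two functions of two different datasets, but it fails for a correlated Gaussian pair. So $u$ is not Gaussian. ∎

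## VI. DISCUSSION

### A. Link With Second-Order JISA

For the Gaussian sources of [1], (A1) follows from the invertibility of the source covariance. Assumption (A2) says that no direction in one dataset is uncorrelated with all the other datasets. Our assumptions are thus nonlinear forms of natural rank conditions. The common ordering found in [1] persists, and (4) adds common delays. Gaussian sources, which coupling makes separable in the instantaneous linear model, become the only exception in Theorem 2.

### B. Limitations and Possible Extensions

Model (1) has no sensor noise after mixing. Theorem 3 is restricted to finite alphabets, and its proof gives no explicit relation between $\varepsilon$ and $\delta$. We give no algorithm or sample complexity for minimizing (5). Outside the cases of Proposition 3, we do not claim that (A1) and (A2) are necessary. An explicit error rate, playing the role of the closed-form mean square error in [1], remains open.

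## APPENDIX A
## PROOF OF PROPOSITION 1

We construct variables that are sums under *every* splitting, show that they generate everything, and isolate the part on which two splittings can disagree.

A *word* is a product $W=P_{a_n}\cdots P_{a_1}$, $n\ge0$, where the $a_l$ are factors of $x$. It is *null* if the list includes both halves of some splitting. Let $V$ be the set of real centred $f\in L^2(x)$ such that

$$Wf=P_aWf+P_bWf$$

for every word $W$ and every splitting $x\sim a\times b$. This is a closed space, invariant under every $P_a$ and, by (2), every $E_J$.

Let $G$ be the closed span of the spaces $WV$ with $W$ null, and let $Z=V\ominus G$. The adjoint of a null word is null, so null words vanish on $Z$. Both $G$ and $Z$ are invariant under every $P_a$ and $E_J$.

An *expression* $F=\Psi(f_1,\dots,f_m)$ is built from $e^{\mathrm if_1},\dots,e^{\mathrm if_m}$ by finitely many products and applications of the $E_J$. Let $\mathcal M$ be the class of expressions with arguments in $V$, and $\mathcal M_0$ the class with arguments in $Z$. Both consist of bounded variables, contain $1$, and are closed under products and conjugation. Put $F_a=\Psi(P_af_1,\dots,P_af_m)$. By (2) and induction on the expression, $F_a$ is a function of $a$, and

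$$F=F_aF_b\qquad\text{whenever }x\sim a\times b. \tag{6}$$

**Lemma A.1.** *The span of $\mathcal M$ is dense in $L^2(x)$.*

*Proof.* Fix $k$, and put $\mathcal H=L^2(x^{[k]})$ and $T=E_kE_{-k}$. Let $\mathcal K$ be the closed span of $E_k\mathcal M$. This class is closed under products and conjugation, so $\mathcal K=L^2(\mathcal G)$ for the $\sigma$-field $\mathcal G$ that it generates. Both $\mathcal K$ and $\mathcal N=\mathcal H\ominus\mathcal K$ are $T$-invariant. Let $\theta$ be the norm of $T$ on $\mathcal N$, and suppose that $\theta>0$.

Take any splitting. Then $\mathcal H=\mathcal H_a\otimes\mathcal H_b$, where $\mathcal H_a=L^2(a^{[k]})$. By (2) and (6), $\mathcal K=\mathcal K_a\otimes\mathcal K_b$, where $\mathcal K_a=\mathcal K\cap\mathcal H_a$. Put $\mathcal N_a=\mathcal H_a\ominus\mathcal K_a$, and mark centred subspaces by a superscript $0$. We obtain the $T$-invariant orthogonal decomposition

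$$\mathcal N=\mathcal N_a\oplus\mathcal N_b\oplus(\mathcal N_a\otimes\mathcal H_b^0)\oplus(\mathcal K_a^0\otimes\mathcal N_b).$$

By (A1), $T$ has norm at most $\rho^2\theta$ on the last two summands. The spectral subspace $\mathcal U\ne\{0\}$ of $T|_{\mathcal N}$ for the interval $(\rho^2\theta,\theta]$ therefore satisfies

$$\mathcal U=(\mathcal U\cap\mathcal N_a)\oplus(\mathcal U\cap\mathcal N_b).$$

Thus $P_a\mathcal U\subset\mathcal U$, and $P_a+P_b$ is the identity on $\mathcal U$.

The space $\mathcal U$ does not depend on the splitting, so its real elements belong to $V$. It is closed under conjugation, so it contains a real $f\ne0$. Then $e^{\mathrm itf}\in\mathcal K$ for all real $t$, and $f=\lim_{t\to0}(e^{\mathrm itf}-1)/(\mathrm it)\in\mathcal K$. This contradicts $f\in\mathcal N$.

Hence $\theta=0$, that is, $E_{-k}\mathcal N=\{0\}$. It follows that $E_kF\in\mathcal K$ for every $F\in L^2(x^{[-k]})$, and (A2) gives $\mathcal K=\mathcal H$. Taking products over $k$ completes the proof. ∎

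For $F\in\mathcal M$ with $EF\ne0$, write $m_F(f)=E[fF]/EF$.

**Lemma A.2.** *Let $F\in\mathcal M$ and $c\in G$. If $EF=0$, then $E[Fe^{\mathrm ic}]=0$. Otherwise,*

$$E[Fe^{\mathrm ic}]=EF\cdot\exp\big(\mathrm i\,m_F(c)-\|c\|^2/2\big).$$

*Proof.* When $EF\ne0$, define a continuous symmetric bilinear form on $V$ by

$$D_F(f,f')=m_F(ff')-m_F(f)\,m_F(f')-E[ff'].$$

By (6), the weight $F/EF$ is the product of the independent weights $F_a/EF_a$ and $F_b/EF_b$. Expand $f=P_af+P_bf$, and likewise $f'$. The cross terms vanish, and the weight $F_a$ does not affect functions of $b$. Therefore

$$m_F(P_af)=m_{F_a}(f), \tag{7}$$

$$D_F(P_af,f')=D_{F_a}(f,f')=D_F(f,P_af'). \tag{8}$$

Let $W$ be a null word containing the halves $a$ and $b$. Use (8) to remove its letters one by one from $D_F(Wf,f')$. Move $P_a$ and $P_b$ to the second argument, and every other letter to the weight. Since $P_aP_bf'=P_bP_af'=0$, the result is zero. By continuity, $D_F(c,c)=0$ for all $c\in G$.

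Now take any $F\in\mathcal M$, and put $\varphi(t)=E[Fe^{\mathrm itc}]$, which is twice continuously differentiable. Applying the last identity to the weight $Fe^{\mathrm itc}$ gives $(\varphi'/\varphi)'=-\|c\|^2$ wherever $\varphi\ne0$. On a maximal interval without zeros, $\varphi$ is thus the exponential of a quadratic. It cannot vanish at a finite endpoint, so the interval is $\mathbb R$. Hence either $\varphi\equiv0$, or $\varphi$ has no zero and is given by the stated formula. ∎

Taking $F=1$ shows that $G$ is a Gaussian space.

**Lemma A.3.** *For $c\in G$, $F\in\mathcal M_0$ and every $J$,*

$$E_J(e^{\mathrm ic}F)=e^{-\|c-E_Jc\|^2/2}\,e^{\mathrm iE_Jc}\,E_JF. \tag{9}$$

*Proof.* After factoring out $e^{\mathrm iE_Jc}$, we may assume that $E_Jc=0$. By Lemma A.1, it suffices to test (9) against $F'\in E_J\mathcal M$. By Lemma A.2, it then suffices to show that $m_{FF'}(c)=0$ whenever $E[FF']\ne0$.

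The variable $c=(\mathrm{Id}-E_J)c$ is a limit of sums of terms $Wf$ with $W$ null, $f\in V$ and $E_Jf=0$. By (7), $m_{FF'}(Wf)$ is the weighted mean of $f$ obtained by applying the adjoint of $W$ to all arguments of $F$ and $F'$. This turns $F$ into $1$, and turns $F'$ into another function of $x^{[J]}$. The weighted mean is therefore zero. ∎

Let $z^{[k]}$ generate the same $\sigma$-field as $E_k\mathcal M_0$. Equation (9) with $J=\emptyset$ shows that $G$ is independent of $z$. Since $V=G\oplus Z$, (9) and induction show that each member of $\mathcal M$ is a multiple of some $e^{\mathrm ic}F$ with $c\in G$ and $F\in\mathcal M_0$.

*Part (a).* By (6) and (9), $E_kP_a(e^{\mathrm ic}F)$ is a multiple of $e^{\mathrm iE_kP_ac}\,E_kF_a$. By Lemma A.1, these variables span a dense subspace of $L^2(a^{[k]})$. The first factor is a function of $g_a^{[k]}$. The second is a function of $a^{[k]}$ and also of $z^{[k]}$. This proves (a).

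*Part (b).* Let $x\sim u\times u'$. The closed span of $\mathcal M_0$ contains $L^2(z)$, and hence $L^2(u)$. Applying $E_kP_u$ shows that the variables $E_kF_u$, $F\in\mathcal M_0$, span a dense subspace of $L^2(u^{[k]})$.

For $f\in Z$ we have $P_{u'}P_aP_uf=0$, so $P_aP_uf=P_uP_aP_uf$. Hence $(F_u)_a$ is a function of $u$ as well as of $a$, and similarly for $b$. The identity

$$E_kF_u=E_k[(F_u)_a]\;E_k[(F_u)_b]$$

now proves (b).

*Part (c).* The shift permutes the splittings and commutes with every $E_J$. It therefore preserves $V$, $G$, $Z$ and $E_k\mathcal M_0$. ∎

## APPENDIX B
## SOME PROPERTIES OF ENTROPY

All processes in this appendix are jointly stationary and finite-valued. We use the standard identity [23]

$$h(u\mid v):=h(u,v)-h(v)=H\big(u(0)\mid (u(t))_{t<0},\,v\big).$$

This quantity is subadditive in $u$ and does not increase when $v$ is enlarged. The chain rule, applied in increasing order of time, gives the following.

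**Property B.1.** *For finite $A\subset\mathbb Z$, $H(u(A)\mid v)\ge|A|\,h(u\mid v)$.*

Call a sequence of processes $u_n$ over a fixed alphabet *nearly white* if $H(u_n(0))-h(u_n)\to0$.

**Property B.2.** *Let $u_n$ be nearly white, and let $v_n(t)$ be a fixed function of $u_n(t)$.*

*(i) The sequence $v_n$ is nearly white.*

*(ii) Suppose that $h(w_n\mid v_n)\to0$. For lists $A_n$ of $m$ distinct times and any fixed function $\phi$,*

$$\big\|E[\phi(u_n(A_n))\mid v_n,w_n]-E[\phi(u_n(A_n))\mid v_n(A_n)]\big\|\to0 .$$

*Proof.* Part (i) follows from $h(u_n)\le h(v_n)+H(u_n(0)\mid v_n(0))$. For (ii), Property B.1 gives

$$\begin{aligned}H(u_n(A_n)\mid v_n,w_n)&\ge m\,[h(u_n)-h(v_n)-h(w_n\mid v_n)]\\&\ge m\,H(u_n(0)\mid v_n(0))-o(1)\\&\ge H(u_n(A_n)\mid v_n(A_n))-o(1).\end{aligned}$$

Thus $I(u_n(A_n);v_n,w_n\mid v_n(A_n))\to0$, and Pinsker's inequality gives the claim. ∎

## APPENDIX C
## PROOF OF PROPOSITION 2

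Fix $k$, and write $\xi=s^{[k]}$, $\eta_n=y_n^{[k]}$ and $T=E_kE_{-k}$ on $L^2(\xi)$. Let $R$ and $R'$ be the corresponding operators for the single samples $s(0)$ and $Y(0)$, so that $T=R^{\otimes\mathbb Z}$. Functions on the support of $Y^{[k]}(0)$ are extended arbitrarily to the other symbols, whose probability tends to zero.

We compare the eigenspaces of $R$ and $R'$ one at a time, using entropy to count their dimensions.

*1) The Action of $T$ on the Outputs:* By (5), $y_n$ is nearly white, and

$$h(s^{[J]}\mid y_n^{[J]})\le\sum_{l\in J}h(s^{[l]}\mid y_n^{[l]})\le C(y_n)\to0. \tag{10}$$

Property B.2(i) then gives

$$H(Y^{[J]}(0))=H(s^{[J]}(0))\qquad\text{for all }J. \tag{11}$$

For $m$ distinct times $A_n$, the law of $y_n(A_n)$ tends to that of $m$ independent copies of $Y(0)$. Apply Property B.2(ii) with $v_n=y_n^{[J]}$ and $w_n=s^{[J]}$, first for $J=-k$ and then for $J=k$. We obtain

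$$\big\|T\phi(\eta_n(A_n))-(R'^{\otimes m}\phi)(\eta_n(A_n))\big\|\to0. \tag{12}$$

In particular, $R'$ has norm at most $\rho^2$ on centred functions.

Let $T_S=R^{\otimes\Gamma}$ act on $L^2(S^{[k]})$, and $T_Y=R'^{\otimes\Gamma}$ on $L^2(Y^{[k]})$. Since $T$ is a contraction, (12) gives $\|T_SF-T_YF'\|\le\|F-F'\|$ for functions $F$ of $S^{[k]}$ and $F'$ of $Y^{[k]}$ that involve finitely many samples. By density,

$$T_S=T_Y\quad\text{on }L^2(S^{[k]})\cap L^2(Y^{[k]}). \tag{13}$$

This intersection is therefore invariant under both operators.

*2) A Markov Chain of Trajectories:* Starting from $\xi$, draw the other datasets from their conditional law, and then redraw dataset $k$ given them. Repeat this $r$ times, and call the result $\xi^{(r)}$. The chain of $2r+1$ trajectories is i.i.d. in time. Apply the systems that define $y_n$ to each trajectory, and let $\eta_n^{(r)}$ be the image of $\xi^{(r)}$.

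By (10), the entropy rate of the image chain tends to that of the source chain. The entropy of one sample of the image chain is at most the entropy of its first entry plus the conditional entropies of each entry given the preceding one. By (11), this bound also tends to the entropy rate of the source chain. Hence the image chain is nearly white.

By (10) and Property B.2(i),

$$H(\eta_n(0),\eta_n^{(r)}(0))\to H(\xi(0),\xi^{(r)}(0)). \tag{14}$$

By (12), the limit law of the pair on the left is that of $r$ steps of the kernel $R'$.

*3) Matched Pairs:* Let $q$ and $q'$ be maps on the supports of $S^{[k]}(0)$ and $Y^{[k]}(0)$. Call them *matched* if

- the functions of $q$ form an $R$-invariant space $\mathcal K$, and the functions of $q'$ form an $R'$-invariant space $\mathcal K'$;
- the fields $q(S^{[k]}(\gamma))$ and $q'(Y^{[k]}(\gamma))$, $\gamma\in\Gamma$, generate the same $\sigma$-field.

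Constant maps are matched. Choose a matched pair for which $q$ takes as many values as possible, and put $v(t)=q(\xi(t))$ and $v_n'(t)=q'(\eta_n(t))$. In the limit model, a sample of either field can be predicted arbitrarily well from finitely many samples of the other. Fano's inequality gives

$$H(v(0)\mid v_n')\to0,\qquad H(v_n'(0)\mid v)\to0. \tag{15}$$

So $h(v_n')\to h(v)$, and Property B.2(i) gives $H(q'(Y^{[k]}(0)))=H(v(0))$.

If $q$ is one-to-one, this equality and (11) show that $q'$ is one-to-one too, which proves the proposition. Suppose from now on that $q$ is not one-to-one.

*4) Counting Dimensions:* Let $\theta$ be the largest eigenvalue of $R$ on $\mathcal K^\perp$, and let $\psi_1,\dots,\psi_d$ be a real orthonormal basis of its eigenspace in $\mathcal K^\perp$. Assumption (A2) gives $\theta>0$, as at the end of Lemma A.1. With $v^{(r)}(t)=q(\xi^{(r)}(t))$, define

$$\Delta(r)=I(\xi(0);\xi^{(r)}(0))-I(v(0);v^{(r)}(0)).$$

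Define $\Delta'(r)$ in the same way from the kernel $R'$ and the map $q'$.

By (15), the entropy rate of the pair $(q'(\eta_n),q'(\eta_n^{(r)}))$ tends to $h(v,v^{(r)})$. That pair is nearly white, so its single-sample entropy has the same limit. Together with (11), (14) and Step 3, this shows that $\Delta(r)=\Delta'(r)$ for every $r\ge1$.

The density of $(\xi(0),\xi^{(r)}(0))$ relative to the product of its marginals is $\sum\lambda^r\psi\otimes\psi$, summed over a real orthonormal eigenbasis of $R$. Write it as $p_r+e_r$, separating the eigenfunctions in $\mathcal K$ from those in $\mathcal K^\perp$. Then $p_r$ is the corresponding density of $(v(0),v^{(r)}(0))$. As $r\to\infty$, $p_r\to1$ and $e_r\to0$ uniformly. Taking expectations under the product law, where $e_r$ is centred, we get

$$\Delta(r)=E\big[(p_r+e_r)\log(1+e_r/p_r)\big]=\Big(\frac d2+o(1)\Big)\theta^{2r}.$$

The same expansion holds for $\Delta'$, unless $R'$ vanishes on $\mathcal K'^\perp$, in which case $\Delta'=0$. Hence the largest eigenvalue of $R'$ on $\mathcal K'^\perp$ is also $\theta$, with the same multiplicity $d$. Let $\psi_1',\dots,\psi_d'$ be a real orthonormal basis of that eigenspace.

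*5) Comparing the Eigenspaces:* Fix $l$ and put $f_n=\psi_l'(\eta_n(0))$. By (12), $\|Tf_n-\theta f_n\|\to0$. By (15) and Property B.2(ii),

$$E[f_n\mid v_n',v]=E[f_n\mid v_n'(0)]+o(1)=o(1)$$

in $L^2$, because $\psi_l'\perp\mathcal K'$. Hence $\|E[f_n\mid v]\|\to0$.

The space $L^2(\xi)\ominus L^2(v)$ has a $T$-eigenbasis of finite products of eigenfunctions of $R$, taken at distinct times, with at least one factor in $\mathcal K^\perp$. The variables $\psi_m(\xi(t))$ have eigenvalue $\theta$. By (A1), all the other eigenvalues are bounded away from $\theta$. Therefore

$$f_n=\sum_tX_{n,t}+o(1),\qquad X_{n,t}=\sum_{m=1}^dE[f_n\psi_m(\xi(t))]\,\psi_m(\xi(t)).$$

The $X_{n,t}$ are independent and centred, and their variances $\sigma_{n,t}^2$ have sum $1+o(1)$. Moreover, $|X_{n,t}|\le B\sigma_{n,t}$ for a constant $B$.

Choose distinct times $\gamma_n^1,\gamma_n^2,\dots$ carrying the largest variances in decreasing order, and put

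$$\kappa=1-\sum_{p\ge1}\lim_n\sigma^2_{n,\gamma_n^p}\ge0 .$$

After the first $p$ terms are removed, each remaining variance is at most $(1+o(1))/p$, and their total is at least $\kappa-o(1)$. A centred variable with $|\omega X|\le1$ satisfies $|Ee^{\mathrm i\omega X}|\le\exp(-\omega^2EX^2/3)$. Choosing $p$ large for each real $\omega$, we obtain

$$\big|E\exp\big(\mathrm i\omega\,\psi_l'(Y^{[k]}(0))\big)\big|\le e^{-\kappa\omega^2/3}.$$

The characteristic function of a finite-valued variable does not tend to zero at infinity, so $\kappa=0$.

The families $\{\psi_m(S^{[k]}(\gamma))\}_{m,\gamma}$ and $\{\psi_l'(Y^{[k]}(\gamma))\}_{l,\gamma}$ are both orthonormal. Since $\kappa=0$ for each $l$,

$$\sum_{l,m,\gamma}\Big(E\big[\psi_l'(Y^{[k]}(0))\,\psi_m(S^{[k]}(\gamma))\big]\Big)^2=d .$$

By stationarity, the sum is unchanged if we fix the argument of $S^{[k]}$ at $0$ and vary that of $Y^{[k]}$. Each family has $d$ members per site, so Bessel's inequality is an equality in both directions. The two families therefore have the same closed span.

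*6) Enlarging the Pair:* It follows that the fields $(q,\psi_1,\dots,\psi_d)(S^{[k]}(\gamma))$ and $(q',\psi_1',\dots,\psi_d')(Y^{[k]}(\gamma))$ generate the same $\sigma$-field $\mathcal D$.

Let $q_1$ generate the smallest $R$-invariant algebra of functions that contains $\mathcal K$ and the $\psi_m$. Define $q_1'$ likewise from $R'$. Since $T_S$ is a tensor power of $R$, the field $q_1(S^{[k]}(\gamma))$ generates the smallest $\sigma$-field containing $\mathcal D$ whose $L^2$ space is $T_S$-invariant. The same holds for $q_1'$ and $T_Y$. By (13), these two $\sigma$-fields coincide.

Thus $(q_1,q_1')$ is matched, and $q_1$ takes more values than $q$. This contradicts the choice of $q$. ∎
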